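\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\abs}[1]{\left| #1 \right|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Minimax Boundary Tracking for the Disturbed\\ Heat Equation of Unknown Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output tracking is studied for a heat equation whose length is only known to lie in an interval $[D_m,D_M]$, $D_m<D_M$. At one end, the flux is controlled, the temperature is measured without noise, and a disturbance with rate bound $L>0$ acts. The output is the temperature at the other, insulated end. The diffusivity $d$ and a bound on the initial data are known. For a Gevrey-type class of references, which contains all smoothly started exponential polynomials, the least worst-case asymptotic error over all causal controllers is determined exactly. The error can be driven to zero if and only if the rate of the reference tends to zero. For any other bounded rate, the least error compatible with a transient peak $P$ is asymptotic, as $P\to\infty$, to an explicit positive constant divided by $P$. For an unbounded rate, the least error is given by a closed formula. It is never below $LD_M^3/(\gamma_1d)$, however narrow the interval, and the constant $\gamma_1\approx11.84$ is optimal. In particular, a finite error can be guaranteed for a growing exponential but not for a parabola. The controllers that match the lower bounds use unbounded gains.
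\end{abstract}

\section{INTRODUCTION}

A heated body can often be actuated and observed from one side only, while the temperature of interest is that of the opposite side. The distance between the two sides is then seldom known exactly.

When the model is known, the motion planning problem is solved by flatness \cite{LMR}. The cost of approximate tracking is estimated in \cite{BZ}, and the exactly trackable outputs are characterized in \cite{DL}. Matched disturbances have been treated by sliding modes \cite{PO} and by disturbance estimators \cite{JG}, and unknown coefficients by adaptation \cite{KKC,FD}. Regulators such as \cite{LFW} use a measurement of the tracking error itself.

The setting of the present paper comes from Guti\'errez-Oribio, Orlov, Stefanou and Plestan \cite{GOSP}. It combines an uncertain length, a Lipschitz disturbance, a sensor at the controlled end and an output at the far end. That work states an input-to-state estimate under uncertain planning and asks whether exponential tracking can be recovered. Its feedback, however, evaluates the planned profile at the true length. This raises a prior question: \emph{how accurately can the far end be steered by a controller that does not know where that end is?}

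Related results do not settle this question. Without disturbances, the length can be recovered from data at one end under suitable hypotheses \cite{ACDFY}. For finite-dimensional linear regulators, structural stability requires the error to be readable from the measurement \cite{FW}, but this does not cover a controller that probes the plant to learn one parameter. Optimal worst-case adaptive performance has been studied for discrete-time plants with a measured output, both asymptotically \cite{Sok} and in the transient \cite{Ho}. To the best of our knowledge, neither an obstruction for general controllers nor an optimal error is available for an unknown length.

Here the question is answered for references that satisfy the Gevrey-type condition \eqref{eq:ref} below, with known diffusivity, bounded initial data, exact measurement and no input constraint. The mechanism is that two nearby lengths can hide behind admissible disturbances until their outputs differ by a definite amount. Information about the length must therefore be paid for in tracking error. Theorems \ref{th:value} and \ref{th:gap} give the optimal error and its sharp lower bound for unbounded reference rates. Theorem \ref{th:peak} gives the asymptotic trade-off between peak and accuracy for bounded rates. Theorem \ref{th:exact} shows that the error can be made to vanish only if the rate vanishes. For an unknown length, this answers the question of \cite{GOSP} in the negative, already for ramps and sinusoids.

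Three classical ideas are used: the flat parametrization \cite{LMR}, probing in the sense of dual control \cite{Fel}, and the central estimates and indistinguishable pairs of set-membership identification \cite{MV,TDT}. No result of \cite{GOSP} is needed.

Section \ref{sec:problem} defines the plant, the controllers and the costs. Section \ref{sec:gen} describes what a wrong length does to the output and to the measurement. The lower bounds and the matching controllers are derived in Section \ref{sec:control} and evaluated for standard references in Section \ref{sec:ex}. Section \ref{sec:conc} concludes.

\noindent\textbf{Notation:} Signals are extended by zero to $t<0$. A transfer function and its causal operator share one symbol, and $\sigma=\sqrt s$. Positive constants $c,C$ may change from line to line and depend only on the data known to the controller. The functions $p,h$ have Laplace transforms $\sigma/\sinh\sigma$ and $1/\cosh\sigma$, and
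\[
\gamma_1=\int_0^\infty\abs{\dot p}dt\approx11.84,\quad
\gamma_2=\int_0^\infty|\ddot h|\,dt\approx59.9 .
\]
The numerical values play no role in the proofs.

\section{PROBLEM STATEMENT}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
\begin{split}
&u_t=du_{xx},\quad 0<x<D,\quad u(\cdot,0)=u_0,\\
&u_x(0,t)=0,\quad u_x(D,t)=q(t)+\varphi(t),
\end{split}
\end{equation}
with measurement $z(t)=u(D,t)$, output $y(t)=u(0,t)$ and tracking error $e=y-r$. A \emph{scenario} consists of $D\in I=[D_m,D_M]$, $u_0\in H^1(0,D)$ and a Lipschitz function $\varphi$ such that
\[
\|u_0\|_\infty\le K,\quad \abs{\varphi(0)}\le K,\quad \abs{\dot\varphi}\le L\ \text{ a.e.}
\]
The numbers $d>0$, $0<D_m<D_M$, $K\ge0$, $L>0$ and the whole reference $r$ are known. The input $q$ is locally bounded and measurable, so the mild solution is continuous. The pair $(q,z)$ on $[0,\infty)$ is called a \emph{record}.

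To cover every design method, a controller is identified with the records that its equations allow.

\begin{definition}
A \emph{controller} is a set $\mathcal K$ of records. A \emph{run} is a scenario together with a record in $\mathcal K$ that it produces through \eqref{eq:plant}. The following is required.
\begin{itemize}
\item[C.1] Every scenario has a run. If a scenario reproduces an element of $\mathcal K$ on $[0,T]$, it has a run that agrees with this element on $[0,T]$.
\item[C.2] A record that agrees on each bounded interval with some element of $\mathcal K$ belongs to $\mathcal K$.
\end{itemize}
\end{definition}

Any causal law $z\mapsto q$ whose closed-loop solutions exist and can be continued for all time is of this kind. Uniqueness of solutions is not required. The quantity to be computed is
\[
E^*(r)=\inf_{\mathcal K}\ \sup_{\text{runs}}\ \limsup_{t\to\infty}\abs{e(t)} .
\]
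The same infimum, taken over controllers for which $\|e\|_\infty\le P$ on every run, is denoted by $E^*(r,P)$.

Throughout, $r\in C^\infty(\mathbb R)$ vanishes for $t\le0$ and satisfies
\begin{equation}\label{eq:ref}
|r^{(i)}(t)|\le M^i\,i!^{\alpha}N(t),\quad N(t)=1+\max_{\tau\le t}\abs{\dot r(\tau)},
\end{equation}
for all $t$ and $i\ge1$, with some $M>0$ and $1<\alpha<2$. Since $\dot N\le\abs{\ddot r}\le CN$, one has $N(t)\le CN(t-2)$.

Fix a nondecreasing function $\theta$ of Gevrey order $\alpha$, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. The product of $\theta$ and any exponential polynomial satisfies \eqref{eq:ref}. Indeed, for $t\ge1$ its derivative agrees with an element of a finite-dimensional space invariant under shifts and differentiation. Equivalence of norms then gives $|r^{(i)}(t)|\le M^i\max_{[t-1,t]}\abs{\dot r}$ for $t\ge2$.

The results are expressed through the solution $R^D$ of
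\[
R_t=dR_{xx},\quad R_x(0,t)=0,\quad R(D,t)=r(t),
\]
with zero initial state. Thus $R^D$ is obtained by applying the reference at the controlled end. Set
\begin{equation*}
\begin{split}
&a_D(t)=R^D_x(D,t),\quad b_D(t)=R^D_{tt}(0,t),\\
&W_D(t)=\max_{\tau\le t}\abs{b_D(\tau)} .
\end{split}
\end{equation*}
It will turn out that $a_D$ measures the effect of a length error on the output, and $b_D$ the disturbance rate needed to conceal it.

The theorems are stated for general $d$. All lemmas and proofs take $d=1$. The general case follows by using $dt$ as the time variable, which replaces $L$ by $L/d$.

\begin{remark}
The lower bounds remain valid when $d$ is uncertain too. The feedback of \cite{GOSP} uses $z(t)-\bar u(D,t)$, where $\bar u$ is the planned profile. It depends on the true $D$, so it is not a single controller in the above sense.
\end{remark}

\section{MOTION PLANNING}\label{sec:gen}

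\subsection{Planning with a wrong length}

For a rod of length $\ell\in I$ initially at rest, the maps from $z$ to $y$ and from $z$ to the flux at $x=\ell$ are
\[
G_\ell=1/\cosh\ell\sigma,\qquad S_\ell=\sigma\tanh\ell\sigma .
\]
Hence $a_\ell=S_\ell r$, $b_\ell=G_\ell\ddot r$ and
\begin{equation}\label{eq:der}
\partial_\ell G_\ell=-S_\ell G_\ell,\qquad \partial_\ell S_\ell=sG_\ell^2 .
\end{equation}
By the maximum principle, the kernel of $G_\ell$ is a probability density.

Let $\mu=D_M^{-2}$. Call a symbol \emph{smoothing} if it is holomorphic and $O(e^{-c\sqrt{\abs s}})$ on $\operatorname{Re}s\ge-2\mu$. Laplace inversion on the boundary line shows that its kernel is smooth and bounded by $Ce^{-2\mu t}$. For a positive nondecreasing weight $n(t)$, such an operator therefore preserves the classes $O(n)$ and $o(n)$ of locally bounded signals. It increases $\limsup\abs f/n$ by at most a fixed factor.

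The poles of $G_\ell$ lie in $(-\infty,-\pi^2\mu/4]$. Consequently
\[
s^j\partial_\ell^kG_\ell,\quad s^j\partial_\ell^kG_\ell^2,\quad
s^j\cosh(D\sigma)\,\partial_\ell^kG_\ell^2\ \ (\ell\ge\tfrac23D)
\]
are smoothing, uniformly in $\ell,D\in I$, for fixed $j,k\ge0$. If $k\ge1$, the value $j=-1$ is also allowed, since $G_\ell(0)=1$.

The flat series and a majorant for it are
\[
Q_\ell f=\sum_{i\ge0}\frac{\ell^{2i}f^{(i)}}{(2i)!},\quad
[f](t)=\sum_{i\ge0}\frac{(2D_M)^{2i}|f^{(i)}(t)|}{(2i)!}.
\]
If $f$ vanishes for $t\le0$ and is locally Gevrey of order $\alpha$, then $Q_xf(t)$ solves the heat equation with value $f$ and zero flux at $x=0$ \cite{LMR}. Thus $G_\ell Q_\ell f=f$. Termwise comparison gives $|\partial_\ell^kQ_\ell f|\le C[f]$ for fixed $k$, and $[f]$ may be replaced by $[\dot f]$ if $k\ge1$. Condition \eqref{eq:ref} gives $[\dot r]\le CN$.

\begin{lemm}\label{l:plan}
The functions $a_\ell,b_\ell,\partial_\ell a_\ell,\partial_\ell b_\ell$ are bounded in modulus by $CN$. For $D$ between $\ell,\ell'\in I$,
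\begin{equation}\label{eq:taylor}
G_\ell Q_{\ell'}r=r+(\ell'-\ell)a_D+O\big((\ell'-\ell)^2N\big).
\end{equation}
\end{lemm}

\begin{proof}
Let $Y(\ell,\ell')=G_\ell Q_{\ell'}r$. A derivative in $\ell'$ turns $Q_{\ell'}r$ into a signal bounded by $C[\dot r]$. Also, $\partial_\ell^kY=(s^{-1}\partial_\ell^kG_\ell)Q_{\ell'}\dot r$ for $k\ge1$. So all first and second derivatives of $Y$ are $O(N)$. On the diagonal, $Y=r$ and $\partial_\ell Y=-a_\ell$ by \eqref{eq:der}. This gives the bounds on $a_\ell$ and, by Taylor's formula, \eqref{eq:taylor}. The bounds on $b_\ell$ follow from $b_\ell=sG_\ell\dot r$.
\end{proof}

The signals $a_D$ and $b_D$ also admit lower bounds.

\begin{lemm}\label{l:detect}
For each $\varepsilon>0$ there are $c_\varepsilon,T>0$ such that, for all $D\in I$ and all $t$,
\begin{align*}
\abs{\dot r(t)}\ge\varepsilon N(t)&\ \Rightarrow\ \max_{[t-T,t]}\abs{a_D}\ge c_\varepsilon N(t),\\
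\abs{\ddot r(t)}\ge\varepsilon N(t)&\ \Rightarrow\ \max_{[t-T,t]}\abs{b_D}\ge c_\varepsilon N(t).
\end{align*}
\end{lemm}

\begin{proof}
Suppose that one implication fails at $(D_n,t_n)$ with $T=n$ and $c_\varepsilon=1/n$. We may assume $D_n\to D$. On $[0,D]\times(-\infty,0]$ put
\[
V_n(x,\tau)=R^{D_n}_t(xD_n/D,\,t_n+\tau)/N(t_n).
\]
The maximum principle and \eqref{eq:ref} bound $V_n$ and each of its time derivatives uniformly in $n$. The equation and the condition at $x=0$ then bound the space derivatives. A subsequence converges locally, with all derivatives, to a bounded solution $V$ of the heat equation with $V_x(0,\cdot)=0$.

In the first case $\abs{V(D,0)}\ge\varepsilon$. Since $a_D=\int_0^DR^D_t\,dx$, the limit has zero spatial mean at all times. It therefore satisfies $V_x(D,\cdot)=0$. Zero-mean Neumann solutions decay exponentially, so one that is bounded for all negative times vanishes. This is a contradiction.

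In the second case $\abs{V_\tau(D,0)}\ge\varepsilon$, while $V_\tau$ has zero value and zero flux at $x=0$. All its space derivatives then vanish there. Its even extension is analytic in $x$, so $V_\tau=0$, again a contradiction.
\end{proof}

Put $N_2(t)=1+\max_{\tau\le t}\abs{\ddot r(\tau)}$, so that $W_D\le N_2\le CN$. If $N\to\infty$, then for large $t$ and all $D\in I$,
\begin{align}
\max_{[0,t]}\abs{a_D}&\ge cN(t),\label{eq:alow}\\
W_D(t)&\ge c_0N(t)\quad\text{if $N/N_2$ is bounded},\label{eq:wlow}
\end{align}
with $c_0>0$. To see this, apply Lemma \ref{l:detect} at a time $t'\le t$ where $\abs{\dot r}$, respectively $\abs{\ddot r}$, is largest. In both cases this largest value is at least $cN(t)$, and hence $N(t')\ge cN(t)$.

\subsection{Lengths that share a record}

The Laplace transform of \eqref{eq:plant}, applied after truncating the inputs, yields the distributional identity
\begin{equation}\label{eq:io}
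q+\varphi=S_Dz+f_0 .
\end{equation}
Here $f_0$ is the flux at $x=D$ of the solution that starts from $u_0$ and has zero temperature at $x=D$. Its eigenfunction expansion gives $|\dot f_0(t)|\le Ce^{-\mu t}$ for $t\ge1$.

Let $u_0=0$. By \eqref{eq:der} and \eqref{eq:io}, a rod of length $\ell$ initially at rest reproduces the same record under the disturbance
\begin{equation}\label{eq:mask}
\varphi_\ell=S_\ell z-q=\varphi+\int_D^\ell sG_\lambda^2z\,d\lambda .
\end{equation}
Its tracking error is $e_\ell=G_\ell z-r$, and $\varphi_\ell(0)=\varphi(0)$. Both $\varphi_\ell$ and $e_\ell$ are determined causally by the record. Moreover, $\dot\varphi_\ell$ and $e_\ell$ depend continuously on $\ell$ in $L^\infty(0,T)$ for each $T$.

\begin{lemm}\label{l:pair}
Consider a run with $u_0=0$ and $\|e\|_\infty\le P$. Let $0<\delta\le D/3$ and $D\pm\delta\in I$. Then
\begin{gather}
\abs{\dot\varphi_{D\pm\delta}-\dot\varphi}\le\delta\Big(\abs{b_D}+\frac{\gamma_2P}{D^4}\Big)+C\delta^2(P+N),\label{eq:cost}\\
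e_{D+\delta}=\Pi e_{D-\delta}-2\delta a_D+O(\delta^2N),\label{eq:split}
\end{gather}
where $\Pi$ is convolution with a probability density on $(0,\infty)$ of mean $2D\delta$.
\end{lemm}

\begin{proof}
Since $y=G_Dz$, differentiation of \eqref{eq:mask} gives
\[
\dot\varphi_{D\pm\delta}-\dot\varphi=\int_D^{D\pm\delta}\Gamma_\ell y\,d\ell,\quad
\Gamma_\ell=s^2\cosh(D\sigma)G_\ell^2 .
\]
Here $\Gamma_Dy=b_D+s^2G_De$, and the kernel of $s^2G_D$ has $L^1$ norm $\gamma_2D^{-4}$ by scaling. Moreover,
\[
\partial_\ell\Gamma_\ell y=(\partial_\ell\Gamma_\ell)e+(s^{-1}\partial_\ell\Gamma_\ell)\dot r=O(P+N).
\]
This proves \eqref{eq:cost}.

Let $\Pi=\cosh((D-\delta)\sigma)/\cosh((D+\delta)\sigma)$. This is the response at $x=D-\delta$ of a rod of length $D+\delta$ to its boundary temperature, so its kernel is nonnegative. The expansion $\Pi=1-2D\delta s+O(s^2)$ gives its mass and mean. From $G_{D+\delta}=\Pi G_{D-\delta}$ we obtain
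\[
e_{D+\delta}-\Pi e_{D-\delta}=\Pi r-r=G_{D+\delta}Q_{D-\delta}r-r,
\]
and \eqref{eq:taylor} gives \eqref{eq:split}.
\end{proof}

The input $q$ does not appear in \eqref{eq:cost} or \eqref{eq:split}. For this reason, large or rapidly oscillating inputs will not escape the lower bounds.

\section{TRACKING CONTROL DESIGN}\label{sec:control}

\subsection{Boundary feedback and length estimation}

All controllers below generate a smooth set point $v$, zero for $t\le0$, and apply
\begin{equation}\label{eq:fb}
\begin{split}
q&=-\lambda(t)(z-v),\\
\lambda(t)&=e^{\mu t}\Big(4\sqrt\mu+K+Lt+D_M\max_{[0,t]}\abs{\dot v}\Big).
\end{split}
\end{equation}
Each uses a fixed, locally finite set of update times. Between two updates, $v$ is determined by the record up to the first of them. The closed loop is thus a succession of linear Robin problems with a locally Lipschitz coefficient. It has a unique global solution, and C.1 and C.2 hold.

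\begin{lemm}\label{l:fb}
Under \eqref{eq:fb}, every run satisfies
\[
\abs{z-v}+\abs{y-G_Dv}\le(8+4K)e^{-\mu t}.
\]
\end{lemm}

\begin{proof}
Let $U$ solve the heat equation from rest with $U_x(0,\cdot)=0$ and $U(D,\cdot)=v$. The maximum principle for $U_t$ gives
\[
\abs{U_x(D,t)}=\Big|\int_0^DU_t\,dx\Big|\le D_M\max_{[0,t]}\abs{\dot v}.
\]
Hence $w=u-U$ satisfies $\abs{w_x+\lambda w}\le\lambda e^{-\mu t}$ at $x=D$.

The function $\bar w=(4+2K)e^{-\mu t}\cos(\sqrt\mu x)$ solves the heat equation and has zero flux at $x=0$. Since $\cos1>1/2$, it dominates $\abs{u_0}$ at $t=0$, and at $x=D$
\[
\bar w_x+\lambda\bar w\ge4e^{-\mu t}(\lambda/2-\sqrt\mu)\ge\lambda e^{-\mu t}.
\]
The comparison principle gives $\abs w\le\bar w$.
\end{proof}

If $D$ were known, $v=Q_Dr$ would thus give exponential tracking. To estimate $D$, let $I(t)$ be the smallest closed interval that contains the lengths of all scenarios reproducing the record on $[0,t]$. Put $I(t)=I$ if $t\le0$ or if there is no such scenario. Along a run these intervals decrease and contain $D$. Denote their length by $\Delta(t)$ and their midpoint by $\hat D(t)$. Fix a smooth function $g\ne0$ supported in $[1,2]$.

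\begin{lemm}\label{l:id}
Under \eqref{eq:fb}, for $1\le\tau\le t$,
\begin{equation}\label{eq:id}
\Big|\int_{I(t)}(s^2G_\ell^2v)(\tau)\,d\ell\Big|\le2L+Ce^{-\mu\tau},
\end{equation}
with $C$ independent of $v$. Furthermore, for each $\eta>0$ there is $T_\eta\ge2$ with the following property. For each $B\ge0$ there is $\Lambda$ such that $\abs{v-\Lambda g}\le B$ on $[0,T_\eta]$ implies $\Delta(T_\eta)\le\eta$.
\end{lemm}

\begin{proof}
Subtract the identities \eqref{eq:io} of two scenarios with lengths $D_1\le D_2$ that share the record on $[0,t]$, and differentiate. By \eqref{eq:der},
\[
\Big|\int_{D_1}^{D_2}(s^2G_\ell^2z)(\tau)\,d\ell\Big|\le2L+Ce^{-\mu\tau}.
\]
By Lemma \ref{l:fb}, replacing $z$ by $v$ costs at most $Ce^{-\mu\tau}$. Letting $D_1,D_2$ tend to the ends of $I(t)$ proves \eqref{eq:id}.

For $D_1<D_2$, the function $s(S_{D_2}-S_{D_1})g$ vanishes for $t\le1$ and has a nonzero Laplace transform. By compactness, there are $T_\eta\ge2$ and $c_\eta>0$ such that its maximum modulus on $[1,T_\eta]$ is at least $c_\eta$ whenever $D_2-D_1\ge\eta$. If $\Delta(T_\eta)>\eta$, then \eqref{eq:id} gives $c_\eta\Lambda\le C(1+B)$, which fails for large $\Lambda$.
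\end{proof}

\subsection{Tracking under an unbounded reference rate}

\begin{theorem}\label{th:value}
Let $r$ satisfy \eqref{eq:ref} and let $\dot r$ be unbounded. Then
\begin{equation}\label{eq:value}
E^*(r)=Ld\,\max_{D\in I}\Phi(D),\quad
\Phi(D)=\limsup_{t\to\infty}\frac{\abs{a_D(t)}}{W_D(t)} .
\end{equation}
This value is finite if and only if $N/N_2$ is bounded. In that case a single controller achieves $\limsup\abs e\le Ld\,\Phi(D)$ on every run, where $D$ is the true length.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of the length errors.} Since $\ddot r\not\equiv0$, $W_D(t)$ is positive for large $t$. Let $0<E<L\sup\Phi$. We claim that there are an open interval $J\subset I$ and $L'<L$ such that each $D\in J$ admits sequences $\delta_n\to0^+$, $t_n\to\infty$ with
\begin{equation}\label{eq:seq}
\begin{split}
&\delta_nW_D(t_n)\le L',\qquad \sup_n\delta_nN(t_n)<\infty,\\
&\liminf_n\delta_n\abs{a_D(t_n)}>E .
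\end{split}
\end{equation}

If $N/N_2$ is bounded, Lemma \ref{l:plan} and \eqref{eq:wlow} show that $\Phi$ is finite and Lipschitz. Choose $J$ and $L'$ with $L'\Phi>E$ on $J$. Let $t_n$ realize the upper limit in $\Phi(D)$, and take $\delta_n=L'/W_D(t_n)$.

Otherwise, choose $t_n'\to\infty$ with $N(t_n')/N_2(t_n')\to\infty$. By \eqref{eq:alow} there are $t_n\le t_n'$ with $\abs{a_D(t_n)}\ge cN(t_n')$, and necessarily $t_n\to\infty$. Since $W_D(t_n)\le N_2(t_n')$, we get $\Phi\equiv\infty$. The choice $\delta_n=2E/(cN(t_n'))$ gives \eqref{eq:seq} for large $n$, with $L'=L/2$ and any $J$.

\emph{Step 2: lower bound.} Suppose that a controller has $\limsup\abs e<E$ on every run. We construct nested closed intervals $J_k\subset J$, times $T_k$ and runs. The $k$th run will have $u_0=0$, $\varphi(0)=0$, a length in the interior of $J_k$, $\|\dot\varphi\|_\infty<L$, and $\dot\varphi=0$ after $T_k$. Start with any nondegenerate $J_0$, with $T_0=0$ and with $\varphi=0$.

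Let $D$ be the length in the $k$th run. The error of this run is bounded, so Lemma \ref{l:pair} applies with $\delta=\delta_n$. By \eqref{eq:cost} and \eqref{eq:seq},
\[
\abs{\dot\varphi_{D\pm\delta_n}}\le
\begin{cases}
\|\dot\varphi\|_\infty+o(1)&\text{on }[0,T_k],\\
L'+o(1)&\text{on }[T_k,t_n],
\end{cases}
\]
as $n\to\infty$. Both bounds are eventually smaller than $L$.

Assume that both errors $e_{D\pm\delta_n}$ have modulus at most $E$ on $[T_k+1,t_n]$. On $[0,T_k+1]$ they are bounded independently of $n$. The mass of the kernel of $\Pi$ beyond $t_n-T_k-1$ tends to zero by Markov's inequality. Hence \eqref{eq:split} gives $\delta_n\abs{a_D(t_n)}\le E+o(1)$, which is impossible for large $n$.

Consequently there are $D'$ in the interior of $J_k$ and $T_{k+1}\ge T_k+1$ such that $\ell=D'$ satisfies
\begin{equation}\label{eq:bad}
\|\dot\varphi_\ell\|_{L^\infty(0,T_{k+1})}<L,\qquad \abs{e_\ell(T_{k+1})}>E .
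\end{equation}
By continuity, \eqref{eq:bad} holds on a closed neighbourhood $J_{k+1}\subset J_k$ of $D'$. Hold $\varphi_{D'}$ constant after $T_{k+1}$. By C.1, the resulting scenario has a run with the same record on $[0,T_{k+1}]$. This is run $k+1$.

The records stabilize on every bounded interval, and their limit belongs to $\mathcal K$ by C.2. Take $\ell\in\bigcap_kJ_k$. For the limit record, \eqref{eq:bad} holds for every $k$. Thus $(\ell,0,\varphi_\ell)$ is a scenario with a run on which $\limsup\abs e\ge E$. This contradiction proves $E^*(r)\ge L\sup\Phi$, and settles the case of unbounded $N/N_2$.

\emph{Step 3: the controller.} Let $N/N_2$ be bounded. The set point is
\[
v=\Lambda g+v_0+v_1 ,
\]
where $v_0$ is a plan updated once per unit of time and $v_1$ cancels the predicted error of that plan. For integers $n\ge-1$, put $\chi_n(t)=\theta(t-n)-\theta(t-n-1)$ and
\[
r_n(t)=\int_0^t\chi_n\dot r\,d\tau,\qquad v_0=\sum_nQ_{\hat D(n)}r_n .
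\]
Then $\sum_nr_n=r$, and $r_n$ vanishes for $t\le n$. The predicted error is $F(\ell,t)=G_\ell v_0(t)-r(t)$.

For $v_1$, take times $0=\tau_0<\tau_1<\dots\to\infty$ with steps at most $1$ and tending to zero, and levels $m_j\to\infty$. Put
\[
\theta_j(t)=\theta\Big(\frac{t-\tau_j}{\tau_{j+1}-\tau_j}\Big),\qquad\psi_j=\theta_j-\theta_{j+1}.
\]
The $\psi_j$ are nonnegative, are supported in $[\tau_j,\tau_{j+2}]$, and sum to one for $t\ge1$. We require
\begin{equation}\label{eq:slow}
\sum_jm_j[\psi_j](t)=o(N(t)).
\end{equation}
To arrange this, use step $1/m$ and level $m$ during an $m$th phase of integer duration at least $2$. In that phase the sum is bounded by a number $B_m$ depending only on $m$. As $N\to\infty$, phase $m\ge2$ can be postponed until $N\ge mB_m$.

Let $\xi_j$ be the projection of $F(\hat D(\tau_j),\tau_j)$ onto $[-m_j,m_j]$, and define
\[
v_1=-\sum_j\xi_jQ_{\hat D(\tau_j)}\psi_j .
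\]
By \eqref{eq:slow}, $v_1=o(N)$. On bounded intervals, $v_0+v_1$ is bounded independently of the record. Lemma \ref{l:id} therefore provides $\Lambda$ such that $\Delta_\infty:=\lim\Delta(t)\le\eta$ on every run. The number $\eta$ is fixed in the next step.

\emph{Step 4: rate of identification.} Fix a run. The $o(1)$ terms below may depend on it. Put
\[
w_\ell=v_0-Q_\ell r=\sum_n(Q_{\hat D(n)}-Q_\ell)r_n .
\]
The $n$th term is supported in $[n,n+2]$. Leibniz's rule and \eqref{eq:ref} give $[\dot r_n]\le CN$. Therefore
\begin{equation}\label{eq:w}
\abs{w_\ell(\tau)}\le C\Delta(\tau-2)N(\tau),\quad \tau\le t,\ \ell\in I(t).
\end{equation}
Now $s^2G_\ell^2v=b_\ell+s^2G_\ell^2(w_\ell+\Lambda g+v_1)$. By \eqref{eq:w} and Lemma \ref{l:plan}, as $\tau\to\infty$,
\[
\sup_{\ell\in I(\tau)}\abs{(s^2G_\ell^2v-b_D)(\tau)}\le(C_0\Delta_\infty+o(1))N(\tau).
\]
The constant $C_0$ does not depend on $\eta$, $\Lambda$ or the run, so we may fix $\eta<c_0/C_0$.

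Apply \eqref{eq:id} at a time $\tau\le t$ where $\abs{b_D(\tau)}=W_D(t)$. Such times tend to infinity with $t$. Using \eqref{eq:wlow}, we find
\[
\Delta(t)W_D(t)\big(1-C_0\Delta_\infty/c_0-o(1)\big)\le2L+o(1).
\]
Since $W_D\to\infty$, this first gives $\Delta_\infty=0$, and then
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\Delta(t)W_D(t)\le2L .
\end{equation}

\emph{Step 5: tracking error.} By \eqref{eq:wlow} and \eqref{eq:rate}, $\Delta(t-2)N(t)$ is bounded along the run. We have
\[
F=G_\ell w_\ell,\qquad\partial_\ell F=-a_\ell+(\partial_\ell G_\ell)w_\ell .
\]
Hence \eqref{eq:w} and Lemma \ref{l:plan} show that $F$, $\partial_tF$ and $\partial_\ell F+a_D$ are bounded on $\{(\ell,t):\ell\in I(t)\}$. In particular, $\xi_j=F(\hat D(\tau_j),\tau_j)$ for large $j$. Since $\hat D$ is the midpoint,
\begin{align*}
\abs{F(D,\tau_j)-\xi_j}&\le\tfrac12\Delta(\tau_j)\big(\abs{a_D(\tau_j)}+O(1)\big)\\
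&\le L\Phi(D)+o(1).
\end{align*}

By \eqref{eq:slow}, the signal $\sum_j\xi_j(Q_{\hat D(\tau_j)}-Q_D)\psi_j$ is bounded by $\Delta(t-2)\,o(N(t))=o(1)$. Thus $G_Dv_1=-\sum_j\xi_j\psi_j+o(1)$. Lemma \ref{l:fb}, the bound on $\partial_tF$ and the vanishing step size now give
\[
e(t)=\sum_j\psi_j(t)\big(F(D,\tau_j)-\xi_j\big)+o(1).
\]
The sum is a convex combination, so $\limsup\abs e\le L\Phi(D)$.
\end{proof}

The value \eqref{eq:value} cannot be small, however slowly the rate grows and however accurately the length is known.

\begin{theorem}\label{th:gap}
Under the hypotheses of Theorem \ref{th:value},
\[
E^*(r)\ge\frac{LD_M^3}{\gamma_1d}.
\]
No constant smaller than $\gamma_1$ makes this true for all such $r$ and all $D_m<D_M$.
\end{theorem}

\begin{proof}
The symbols of $a_D$ and $b_D$ give
\[
b_D=\frac{s\sigma}{\sinh D\sigma}\,a_D=\kappa_D*a_D ,
\]
where $\kappa_D(t)=D^{-5}\dot p(t/D^2)$ has $L^1$ norm $\gamma_1D^{-3}$. By \eqref{eq:alow}, there are arbitrarily large times at which $\abs{a_D}$ equals its running maximum. At these times $W_D\le\gamma_1D^{-3}\abs{a_D}$. Hence $\Phi(D)\ge D^3/\gamma_1$, which proves the bound.

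For optimality, write $\kappa=\kappa_{D_M}$ and let $0<\varepsilon<1$. Extend $\operatorname{sign}\kappa(-t)$ antiperiodically from a long interval $(-T,0]$, and take a Fej\'er mean of high order. This gives a zero-mean trigonometric polynomial $\zeta$ with $\|\zeta\|_\infty\le1$ and
\[
\int_0^\infty\kappa(t)\zeta(-t)\,dt\ge(1-\varepsilon)\gamma_1D_M^{-3}.
\]
As $S_{D_M}(i\omega)\ne0$ for real $\omega\neq0$, there is a zero-mean trigonometric polynomial $f$ whose periodic response under $S_{D_M}$ is $\zeta$. For $r=\theta(t)\,tf(t)$ we get
\[
a_{D_M}=t\zeta+O(1),\qquad b_{D_M}=t(\kappa*\zeta)+O(1),
\]
where $\zeta$ is regarded as periodic on $\mathbb R$. Thus $\Phi(D_M)\le D_M^3/((1-\varepsilon)\gamma_1)$. Here $N/N_2$ is bounded, so $\Phi$ is continuous. Let $D_m\to D_M$ in \eqref{eq:value}, and then $\varepsilon\to0$.
\end{proof}

\subsection{Tracking under a bounded reference rate}

A bounded rate allows any positive accuracy, at the price of an initial excursion of the output.

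\begin{theorem}\label{th:peak}
Let $r$ satisfy \eqref{eq:ref} and let $\dot r$ be bounded. Put $\Psi(D)=\limsup_{t\to\infty}\abs{a_D(t)}$. Then $E^*(r)=0$ and
\begin{equation}\label{eq:peak}
\lim_{P\to\infty}P\,E^*(r,P)=\frac{L}{\gamma_2d}\max_{D\in I}D^4\Psi(D).
\end{equation}
The limit is positive unless $\dot r(t)\to0$.
\end{theorem}

\begin{proof}
Here $N$ is bounded. Lemma \ref{l:plan} shows that $\Psi$ is finite and continuous. Lemma \ref{l:detect} shows that it is positive unless $\dot r\to0$. Fix $0<\varepsilon<1/2$.

\emph{Lower bound.} Take $D$ in the interior of $I$, a controller with peak at most $P$, and a run with $u_0=0$, $\varphi=0$. Let
\[
\delta=(1-\varepsilon)LD^4/(\gamma_2P).
\]
For large $P$, independently of the controller, \eqref{eq:cost} gives $\abs{\dot\varphi_{D\pm\delta}}\le L$ for all time. So both $e_{D\pm\delta}$ are errors of runs. They are bounded, and $\Pi$ does not increase the upper limit of the modulus of a bounded signal. Hence \eqref{eq:split} gives
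\[
E^*(r,P)\ge\delta\Psi(D)-C\delta^2 .
\]
Multiply by $P$, let $P\to\infty$ and $\varepsilon\to0$, and take the supremum over $D$.

\emph{Upper bound.} Approximate a truncated and time-reversed copy of $\operatorname{sign}\ddot h$ by a Gevrey function. This gives $f$ of order $\alpha$, compactly supported in $(0,\infty)$, and $t_*>0$ with
\[
\|f\|_\infty\le1,\qquad(\ddot h*f)(t_*)\ge(1-\varepsilon)\gamma_2 .
\]
For $B\in I$ let $g_B=Q_B\big(f(\cdot/B^2)\big)$. By scaling and uniform continuity in the lengths, there is $\eta>0$ such that
\begin{equation}\label{eq:probe}
\begin{split}
\|G_Dg_B\|_\infty&\le1+\varepsilon,\\
(s^2G_\ell^2g_B)(B^2t_*)&\ge(1-2\varepsilon)\gamma_2D^{-4},
\end{split}
\end{equation}
whenever $\ell,D,B\in I$ are within $\eta$ of one another.

By Lemma \ref{l:id}, choose $\Lambda$ and $T\ge2$ so that $v=\Lambda g$ on $[0,T]$ gives $\Delta(T)\le\eta$. Increase $T$ until the right side of \eqref{eq:id} is at most $(2+\varepsilon)L$ for $\tau\ge T$. With $B=\hat D(T)$ and $T'=T+D_M^2t_*$, apply
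\[
v=\Lambda g+(1-2\varepsilon)Pg_B(\cdot-T)+Q_{\hat D(T')}\big(\theta(\cdot-T')r\big).
\]
The function $\theta(\cdot-T')r$ differs from $r$ only on a fixed bounded interval. Lemma \ref{l:fb}, \eqref{eq:taylor} and \eqref{eq:probe} therefore give $\|e\|_\infty\le(1-\varepsilon)P+C_\varepsilon$, with $C_\varepsilon$ independent of $P$ and of the run. The peak constraint holds for large $P$.

Inequality \eqref{eq:id} at $\tau=T+B^2t_*$ gives
\[
\Delta(T')\big((1-2\varepsilon)^2\gamma_2D^{-4}P-C_\varepsilon\big)\le(2+\varepsilon)L .
\]
The responses to the two probes tend to zero. Hence, by \eqref{eq:taylor},
\[
\limsup\abs e\le\tfrac12\Delta(T')\Psi(D)+C\Delta(T')^2 .
\]
These estimates are uniform over the runs. Letting $P\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:peak}. Finally, $E^*(r)\le E^*(r,P)\to0$.
\end{proof}

\subsection{Asymptotically exact tracking}

\begin{theorem}\label{th:exact}
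Let $r$ satisfy \eqref{eq:ref}. There is a controller with $e(t)\to0$ on every run if and only if $\dot r(t)\to0$.
\end{theorem}

\begin{proof}
If $\dot r\to0$, use \eqref{eq:fb} with $v=r$. The kernel of $G_D$ is a probability density with finite mean, so $G_Dr-r\to0$ by dominated convergence. Lemma \ref{l:fb} gives $e\to0$.

Conversely, suppose that such a controller exists. By Theorem \ref{th:gap}, $N$ is bounded. Take a run with $D$ in the interior of $I$, $u_0=0$ and $\varphi=0$. Its error is bounded. By \eqref{eq:cost}, $\abs{\dot\varphi_{D\pm\delta}}\le L$ for all time whenever $\delta$ is small. Both errors $e_{D\pm\delta}$ then tend to zero, and \eqref{eq:split} gives $\Psi(D)\le C\delta$. Hence $a_D\to0$, and $\dot r\to0$ by Lemma \ref{l:detect}.
\end{proof}

\section{EXAMPLES}\label{sec:ex}

The results can be evaluated in closed form for the four families of references listed in \cite{GOSP}, and for two others. Each reference is multiplied by $\theta$, and $A\ne0$, $\omega>0$. The calculations use the steady response
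\[
R^D=e^{st}\cosh\big(x\sqrt{s/d}\big)\big/\cosh\big(D\sqrt{s/d}\big)
\]
to $e^{st}$, together with its derivative in $s$.

\begin{enumerate}
\item For $r=A$ and $r=Ae^{\beta t}$ with $\beta<0$, the error can be driven to zero.

\item For $r=At$, it cannot. Here $\Psi(D)=\abs AD/d$, so
\[
E^*(r,P)\sim\frac{L\abs AD_M^5}{\gamma_2d^2P}.
\]

\item For $r=A\sin\omega t$, it cannot either, and
\[
E^*(r,P)\sim\frac{L\abs A\sqrt\omega}{\gamma_2d^{3/2}P}\max_{D\in I}D^4\big|\tanh\big(D\sqrt{i\omega/d}\big)\big|.
\]

\item For $r=Ae^{\beta t}$ with $\beta>0$,
\[
E^*(r)=L\sqrt d\,\beta^{-3/2}\sinh\big(D_M\sqrt{\beta/d}\big).
\]
This depends neither on $A$ nor on $D_m<D_M$, although the optimal error is zero for a known length.

\item For $r=At\sin\omega t$,
\[
E^*(r)=L\sqrt d\,\omega^{-3/2}\big|\sinh\big(D_M\sqrt{i\omega/d}\big)\big|.
\]

\item For a polynomial of degree at least two, $N/N_2\to\infty$ and $E^*(r)=\infty$.
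\end{enumerate}

Items 4 and 6 show that faster growth can make tracking easier. The harm done by a length error grows with $\dot r$, while the evidence about the length grows with $\ddot r$. An exponential keeps the two in balance, and a polynomial does not.

The simulation data of \cite{GOSP} correspond to $d=0.05$, $L=2.01$ and a ramp of slope $10^{-3}$. With $D_M=10$, the limit \eqref{eq:peak} is about $1.3\times10^3$, whereas the references used there have size at most $20$.

\section{CONCLUSIONS}\label{sec:conc}

For references satisfying \eqref{eq:ref}, the best guaranteed asymptotic error at the far end of a disturbed rod of unknown length has been determined. It is zero and attained if the reference rate vanishes. It is zero but not attained for any other bounded rate. For an unbounded rate it is given by \eqref{eq:value} and is at least $LD_M^3/(\gamma_1d)$.

The lower bounds hold for all causal controllers, even with zero initial data and known diffusivity. The matching controllers use exact measurements, exact feasible sets and unbounded gains. They establish sharpness and are not proposed for implementation. The optimal values under measurement noise or input constraints are not determined here.

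\end{document}
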